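# Learning Correlated Stackelberg Equilibrium in General-Sum Multi-Level Games: Every Second Level Is Free

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategic hierarchies often have many players on each level. We study how many rounds of noisy bandit feedback are needed to learn an $\epsilon$-Correlated Stackelberg Equilibrium (CSE) of a game with $D$ levels, when the cost must be polynomial in the numbers of players and actions. We prove that the optimal exponent of $1/\epsilon$ is exactly $\lceil D/2\rceil+1$. In particular, general-sum multi-leader-multi-follower games can be learned in $\widetilde{\mathcal O}(\mathrm{poly}/\epsilon^2)$ rounds, the dependence on $\epsilon$ that a single player with two actions already needs. No loss gap or unique follower response is assumed. The algorithm is a random walk over pairs of a joint action and an accuracy. It turns disagreement between coarse and fine solutions of the followers' game into incentives for the leaders. The matching lower bound uses polylogarithmically many players with two actions each.

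## 1 Introduction

In a Stackelberg game, leaders act first and followers respond. Yu, Xu and Chen (2022) began the study of learning in multi-leader-single-follower (MLSF) games and proposed CSE as the solution concept. They consider $m$ leaders with $n$ actions each, and assume that the follower has a unique best response, separated from its other actions by a gap $\Delta$. Their most efficient algorithm starts with at least $n^m/\Delta^2$ rounds of exploration in the worst case. They regard the factor $n^m$ as unavoidable, and ask whether their results extend to single-leader-multi-follower (SLMF) and multi-leader-multi-follower (MLMF) games.

With several followers, the response to each joint leader action is itself an equilibrium that must be learned. In a deeper hierarchy, such as regulators, producers and retailers, this nesting repeats. We ask:

*What does each level of a hierarchy add to the cost of learning an equilibrium, when joint actions are too numerous to enumerate?*

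The natural approach runs a no-swap-regret algorithm on each level and solves a subgame at each of its $\epsilon^{-2}$ steps. This gives the exponent $4$ for two levels and $2D$ for $D$ levels. The true exponent is much smaller, and it increases only at every second level.

| Number of levels $D$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Nested no-regret learning | 2 | 4 | 6 | 8 | 10 | 12 |
| Optimal exponent of $1/\epsilon$ | 2 | 2 | 3 | 3 | 4 | 4 |

Our contributions are the following. (i) We learn an $\epsilon$-CSE of any MLMF game in $\widetilde{\mathcal O}(\mathrm{poly}(m,n)/\epsilon^2)$ rounds (Theorem 1). This covers the SLMF and MLMF settings and removes the factor $n^m$, the gap and the uniqueness assumption together. (ii) For $D$ levels we achieve the exponent $\lceil D/2\rceil+1$ (Theorem 2). (iii) We prove that this exponent is optimal for every $D$, even for a centralized learner that sees all losses (Theorem 3).

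## 2 Related Work

**Learning in leader-follower games.** Bai et al. (2021) study the sample complexity of Stackelberg equilibrium with one leader and one follower by sampling every action pair. Donahue et al. (2024) and Yu and Chen (2024) study decentralized learning with two players. The closest work is Yu, Xu and Chen (2022), discussed above. Like Bai et al., we measure the number of rounds needed to find an equilibrium, and we let the players follow a common protocol.

**Multi-stage games.** V-learning avoids the joint action space in Markov games, at a cost polynomial in the number of states (Jin et al., 2021; Song et al., 2022). In a hierarchy, every joint leader action creates a new state, so those bounds contain $n^m$. Sparse sampling avoids the number of states but enumerates joint actions (Kearns et al., 2000). We avoid both. To our knowledge, the optimal exponent under this requirement was not known for any $D\ge2$.

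**Finding correlated equilibria.** Our outer loop is the ellipsoid method of Papadimitriou and Roughgarden (2008), with cuts at pure joint actions as in Jiang and Leyton-Brown (2011). It rests on an identity of Hart and Schmeidler (1989). Hart and Nisan (2018) prove query lower bounds for one-level games by reading deviation gains as a flow on the hypercube, and we use this view in both of our bounds. Telescoping over accuracies is the idea behind multilevel Monte Carlo (Giles, 2008). Our lower bound also uses routing through a random intermediate vertex (Valiant and Brebner, 1981) and a two-sided comparison in the spirit of Aaronson (2006).

## 3 Preliminary

### 3.1 Repeated general-sum multi-level games

There are $D$ levels. Each has $m$ players with $n\ge2$ actions, so there are $M=mD$ players in total. Equal sizes only simplify notation. Let $\mathcal A=[n]^m$. The levels move in order, and the players of a level move simultaneously after seeing all earlier actions. A *history* is an element of $\mathcal A^d$ with $0\le d\le D$. Each terminal history $z\in\mathcal A^D$ has an unknown loss vector $l(z)\in[0,1]^M$. MLMF games are the case $D=2$.

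Let $\mathcal N(a)$ consist of $a\in\mathcal A$ and the joint actions that differ from it in one coordinate. Thus $|\mathcal N(a)|\le mn$. For a distribution $\mu$ on $\mathcal A$, let $\mathcal N(\mu)$ be the union of these sets over its support. For $V:\mathcal A\to[0,1]^M$, define
$$
\mathrm{gain}(\mu;V)=\max_{i,\ s:[n]\to[n]}\ \mathbb E_{a\sim\mu}\big[V_i(a)-V_i(s(a_i),a_{-i})\big],
$$
where $i$ ranges over the players who are moving. The gain is convex in $\mu$ and depends on $V$ only through its values on $\mathcal N(\mu)$. It changes by at most $2e$ if those values change by at most $e$.

A *policy* $\sigma$ assigns a distribution $\sigma(h)$ on $\mathcal A$ to every nonterminal history $h$. Let $V^\sigma(h)$ be the expected loss vector when play follows $\sigma$ from $h$.

**Definition 1 ($\epsilon$-CSE).** A policy $\sigma$ is an $\epsilon$-CSE if $\mathrm{gain}(\sigma(h);V^\sigma(h,\cdot))\le\epsilon$ at every nonterminal history $h$.

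**Remark.** The condition also applies off the path of play, so responses to deviations must be credible. Yu, Xu and Chen require an exact best response from their follower, whereas we give all players the same tolerance. If a single follower has gap $\Delta$, it errs with probability at most $\epsilon/\Delta$, so $\sigma(\emptyset)$ is an $(\epsilon+2\epsilon/\Delta)$-CSE in their sense. Corollary 2 treats exact responses directly.

### 3.2 Learning CSE

In each round the learner chooses a terminal history $z$ to be played. It observes an independent sample $\xi\in[0,1]^M$ from a fixed distribution with mean $l(z)$.

A full policy is exponentially large, so our algorithms output a *certificate*. This is a tree of histories rooted at $\emptyset$, with a distribution $\sigma(h)$ at each nonterminal node. The children of $h$ are the histories $(h,a)$ with $a\in\mathcal N(\sigma(h))$, and the inequality of Definition 1 holds at each nonterminal node.

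Every certificate extends to an $\epsilon$-CSE. Fill in the omitted subgames by backward induction, which changes no value or inequality in the tree. Play leaves the tree only when two players of one level deviate together, and the algorithm can then be rerun on that subgame. Our lower bound applies even to learners that output only $\sigma(\emptyset)$.

The protocol can be run with private losses if actions are public and the players share a random seed. After each round, every player $i$ uses one extra round to announce a $\mathrm{Bernoulli}(\xi_i)$ bit through its action, in the manner of Hart and Mansour (2010). All players can then run the same algorithm on these bits.

Throughout, $\epsilon,p\in(0,1/2]$ and $x^\pm=\max\{\pm x,0\}$. The notation $\widetilde{\mathcal O}$ hides powers of $\log(mn/(\epsilon p))$.

## 4 Warm-up: continuation losses as an oracle

Consider one level, and suppose that an oracle returns the continuation loss $V(a)\in[0,1]^M$. For each moving player $i$ and actions $k\ne k'$, put
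$$
r^V(a)_{ikk'}=\mathbb I\{a_i=k\}\big(V_i(a)-V_i(k',a_{-i})\big).
$$
This vector has $d=mn(n-1)$ coordinates. If every coordinate of $\mathbb E_\mu r^V$ is at most $\alpha\geq 0$, then $\mathrm{gain}(\mu;V)\le n\alpha$. Let $\mathcal Y=\{y\in\mathbb R^d_{\ge0}:\|y\|_1\le1\}$.

**Lemma 1.** Let $0<\alpha\le1$. Suppose that a procedure, given $y\in\mathcal Y$, returns a vector $r\in[-1,1]^d$ with $\langle y,r\rangle\le\alpha$. The ellipsoid method makes at most $R=\mathcal O(d^2\log(d/\alpha))$ calls, after which some convex combination of the returned vectors has every coordinate at most $2\alpha$.

The standard proof is in Appendix A. We call the returned vectors *cuts*.

To find a cut, regard $y_{ikk'}$ as the transition rates of a Markov chain on player $i$'s actions. Let $\pi_i$ be a stationary distribution of this chain, and let $\pi=\pi_1\times\cdots\times\pi_m$. For any $V:\mathcal A\to\mathbb R^M$, define
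$$
g^V(a,b)=
\begin{cases}
\pi(a)\sum_i\sum_{k\neq a_i} y_{i a_i k}V_i(a),& b=a,\\
-\pi(a)\,y_{i a_i b_i}V_i(b),& b\text{ differs from }a\text{ exactly at }i,\\
0,&\text{otherwise.}
\end{cases}
$$
This is a linear function of the single vector $V(b)$.

**Lemma 2.** For all $a,b\in\mathcal A$,
$$
\sum_{b'} g^V(a,b')=\pi(a)\langle y,r^V(a)\rangle,\qquad
\sum_{a'} g^V(a',b)=0,\qquad
\sum_{b'}|g^V(a,b')|\le2\pi(a)\|V\|_\infty .
$$

*Proof.* The first and third statements follow from the definition. In the second, the coefficient of $V_i(b)$ is
$$
\pi_{-i}(b_{-i})\sum_{k\ne b_i}\big(\pi_i(b_i)y_{ib_ik}-\pi_i(k)y_{ikb_i}\big),
$$
which vanishes by stationarity. ∎

Thus $\langle y,r^V(a)\rangle\in[-1,1]$ has mean zero under $\pi$. By Markov's inequality, a sample $a\sim\pi$ gives a cut with probability at least $\alpha/2$. In an MLMF game, however, each oracle call requires solving the followers' game. Making $1/\epsilon$ calls at a cost of $\epsilon^{-2}$ each gives the exponent $3$. To reach $2$, we must find a cut while solving only a few subgames accurately.

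## 5 Multi-level games with noisy bandit feedback

A $\delta$-equilibrium of the followers' game can be mixed into an $\epsilon$-equilibrium with weight about $\epsilon/\delta$, and the result is still an $\mathcal O(\epsilon)$-equilibrium. If the two solutions give the leaders similar losses, the cheap one is a good guide for the search. If they give different losses, we can adjust the mixing weight to reward a joint action or to discourage deviations from it. Our algorithm exploits both cases at all accuracies at once.

### 5.1 The Lift algorithm

A *mixable family* consists of the following for each $b\in\mathcal A$:

- a convex set $\mathcal S_b$ of solutions;
- an affine map $\mathrm{val}:\mathcal S_b\to[0,1]^M$;
- a convex function $\mathrm{err}:\mathcal S_b\to[0,\infty)$.

A subroutine $\mathrm{Child}(b,\delta)$ returns an element of $\mathcal S_b$. The call is *correct* if this element has error at most $\delta$. Answers are stored, so no call is repeated. We regard all answers as drawn in advance, independently of the caller's random choices.

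Set
$$
J=\lceil\log_2(2/\epsilon)\rceil,\qquad c=\frac{\epsilon}{10nJ},\qquad c_j=2^jc,\qquad \rho_j=\frac{1-c_j/2}{1-c_j}.
$$
For $1\le j\le J$ we have $c_j\le1/2$ and $\ln\rho_j\ge c_j/2$. We call $j$ the *scale*.

The algorithm gradually *freezes* joint actions $b$ by assigning each a permanent solution $\omega_b$. Let $V_0=0$. For $j\ge1$, let
$$
V_j(b)=
\begin{cases}
\mathrm{val}(\omega_b),& b\text{ is frozen},\\
\mathrm{val}(\mathrm{Child}(b,2^{-j})),&\text{otherwise.}
\end{cases}
$$
Given $y\in\mathcal Y$, put $g_j=g^{V_j-V_{j-1}}$ and
$$
\mathrm{out}_j(a)=(1-c_j)\sum_b g_j(a,b)^+,\qquad
\mathrm{in}_j(a)=(1-c_j/2)\sum_b g_j(a,b)^- .
$$
Define the *surplus* by
$$
Y_0(a)=c\,\pi(a),\qquad Y_j(a)=Y_{j-1}(a)+\mathrm{in}_j(a)-\mathrm{out}_j(a). \tag{1}
$$
Computing $Y_j(a)$ requires only $V_1,\dots,V_j$ on $\mathcal N(a)$. A joint action with $Y_J(a)>0$ will yield a cut, and the following walk finds one.

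**Algorithm 1: Walk$(y,\Lambda)$**

1. Draw $a\sim\pi$. Set $j=1$ and $W=1$.
2. Choose one of the following moves, with probabilities proportional to $Y_j(a)^+$, $Y_{j-1}(a)^-$ and $\mathrm{out}_j(a)$, respectively.
   - *Up:* if $j=J$, return $a$. Otherwise increase $j$ by one.
   - *Down:* decrease $j$ by one.
   - *Jump:* draw $b$ with probability proportional to $g_j(a,b)^+$, then draw $a'$ with probability proportional to $g_j(a',b)^-$. Set $a\leftarrow a'$ and $W\leftarrow\rho_jW$. Abort if $W>e^\Lambda$.
3. Repeat Step 2.

**Lemma 3.** Fix any $V_1,\dots,V_J:\mathcal A\to[0,1]^M$ and $\Lambda\ge1$. The walk aborts with probability at most $6J^2e^{-\Lambda}/c$. Otherwise it returns $a$ with $Y_J(a)>0$. In either case it reads $V_j$ at no more than $5mn\Lambda/c_j$ joint actions.

*Proof sketch.* The walk follows a flow that is multiplied by $\rho_j$ at each jump of scale $j$. It starts with mass $c$, and the entire flow has mass at most $6J^2$. Hence the product of the multipliers is rarely large, which limits the number of jumps at scale $j$ to about $\Lambda/c_j$. Appendix B gives the full proof.

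**Algorithm 2: Lift$(\epsilon)$, with failure parameter $p_0$**

1. Run the ellipsoid method of Lemma 1 with $\alpha=5c$. Set $\Lambda=\ln(6J^2R/(cp_0))$.
2. Answer each request $y$ as follows.
   - Obtain $a$ from Walk$(y,\Lambda)$. Abort if the walk aborts.
   - For every unfrozen $b\in\mathcal N(a)$, set $t_1(b)=1$ and $t_{J+1}(b)=0$. For $2\le j\le J$, set $t_j(b)=1-c_j$ if $g_j(a,b)>0$, and $t_j(b)=1-c_j/2$ otherwise.
   - Freeze each such $b$ at
   $$\omega_b=\sum_{j=1}^J\big(t_j(b)-t_{j+1}(b)\big)\,\mathrm{Child}(b,2^{-j}).\tag{2}$$
   - Return the cut $r^{V^*}(a)$, where $V^*(b)=\mathrm{val}(\omega_b)$.
3. Output the frozen solutions and the distribution $\mu$ on the returned joint actions given by Lemma 1.

**Proposition 1.** Lift$(\epsilon)$ calls $\mathrm{Child}(\cdot,2^{-j})$ at most $B\,2^{-j}/\epsilon$ times for each $j\le J$, where
$$B=\mathcal O\big(m^3n^6\log^3(mn/(\epsilon p_0))\big).$$
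It aborts with probability at most $p_0$. If it does not abort and all calls are correct, then every $b\in\mathcal N(\mu)$ is frozen with $\mathrm{err}(\omega_b)\le\epsilon$, and $\mathrm{gain}(\mu;V^*)\le\epsilon$.

The proof is in Appendix C. Suppose that $\mathrm{Child}(\cdot,\delta)$ costs $C\delta^{-\gamma}$, with $\gamma\in\{0,1,2\}$. Since $2^J\le4/\epsilon$, the cost of Lift$(\epsilon)$ is at most
$$
\sum_{j=1}^J\frac{B2^{-j}}{\epsilon}\,C2^{\gamma j}\ \le\ 4BJC\,\epsilon^{-\max\{\gamma,1\}}. \tag{3}
$$
So, for $\gamma\ge1$, adding a level above a mixable family leaves the exponent unchanged.

### 5.2 MLMF games with noisy bandit feedback

**Theorem 1.** In every general-sum MLMF game, a certificate of an $\epsilon$-CSE can be learned with probability at least $1-p$ in
$$\widetilde{\mathcal O}\big(m^6n^{12}/\epsilon^2\big)$$
rounds.

*Proof sketch.* Estimates of a loss vector form a mixable family with $\gamma=2$. One application of Lift therefore solves the followers' game with $\gamma=2$. Approximate correlated equilibria, paired with estimates of their values, are again mixable. A second application solves the leaders' game. See Appendix D.

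### 5.3 Games with $D$ levels

The argument cannot be applied a third time. In a two-level solution, a leader's gain contains products of leader and follower probabilities, so the error is no longer convex. We instead solve two-level subgames to full accuracy and treat their estimated values as exact losses. This is the case $\gamma=0$ of (3), and the next two levels together cost one factor of $1/\epsilon$.

**Theorem 2.** In every $D$-level game, a certificate of an $\epsilon$-CSE can be learned with probability at least $1-p$ in
$$
\big(mnD\log(1/(\epsilon p))\big)^{\mathcal O(D)}\ \epsilon^{-\lceil D/2\rceil-1}
$$
rounds.

The proof is in Appendix D. The loss at every second level is necessary.

**Theorem 3.** Fix $D$, let $\epsilon$ be sufficiently small, and put $L=\lceil\log_2(1/\epsilon)\rceil$. Consider a learner that, in every $D$-level game with $n=2$ and $m\le L^D$, outputs the first-level distribution of some $\epsilon$-CSE with probability at least $2/3$. In the worst case it uses at least
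$$
\epsilon^{-\lceil D/2\rceil-1}\big/L^{\mathcal O(D^2)}
$$
rounds.

*Proof sketch.* We build games that hide a bit, which a designated player must announce correctly with probability at least $3/4$ in every $\epsilon$-CSE. A single player with two nearly equal actions hides a bit at cost $\epsilon^{-2}$.

Two further levels multiply this cost by about $1/\epsilon$. The upper one encodes a flow on a hypercube with about $1/\epsilon$ vertices and one hidden sink. The binary digits of the flow are hidden in copies of the previous game. Players on the lower one bet on the announcements in those copies. Their bets are wrong with probability only $\mathcal O(\epsilon)$, which removes the freedom that Lift exploits. Appendix E gives the full proof.

**Corollary 1.** Fix $D$. The infimum of the exponents $\gamma$ for which $\mathrm{poly}(m,n)\,\epsilon^{-\gamma}$ rounds suffice to learn an $\epsilon$-CSE with probability $2/3$ is $\lceil D/2\rceil+1$.

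This follows from Theorems 2 and 3, because $\mathrm{poly}(m,n)$ is polylogarithmic in $1/\epsilon$ on the games of Theorem 3. The polynomial requirement matters, since enumeration always gives $\widetilde{\mathcal O}(n^{mD}/\epsilon^2)$.

The same tools determine the cost of requiring exact responses.

**Corollary 2.** Let $D=2$ and let $\Delta\le1/2$ be known. Suppose that, after each $a$, every follower has an action that beats its other actions by at least $\Delta$, whatever the other followers do. Let $\mathrm{Br}(a)$ be the joint action formed by these actions. A distribution $\mu$ with $\mathrm{gain}(\mu;l(\cdot,\mathrm{Br}(\cdot)))\le\epsilon$ can be learned with probability at least $1-p$ in
$$
\widetilde{\mathcal O}\Big(\mathrm{poly}(m,n)\Big(\frac1{\epsilon\Delta^2}+\frac1{\epsilon^2}\Big)\Big)
$$
rounds. Both terms are necessary up to powers of $\log(1/\epsilon)$, already with $n=2$ and $m\le L^2$.

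The proof is in Appendix F. When $\Delta$ is of order $\epsilon$, exact responses cost $\epsilon^{-3}$. The followers' tolerance is therefore essential to Theorem 1.

## 6 Conclusion

With polynomial dependence on the numbers of players and actions, the optimal exponent for learning CSE on $D$ levels is $\lceil D/2\rceil+1$. A level of followers leaves the exponent of a simultaneous game unchanged, while a third level raises it. Three questions remain. 1) Can independent learners, without a common protocol, attain the rate of Theorem 1? 2) What is the optimal cumulative regret during learning? 3) What is the best dependence on $m$ and $n$, which we have not optimized?

## Societal impact

This work is theoretical and concerns the amount of experimentation needed in layered systems such as regulated markets. The algorithm deliberately uses small departures from optimal follower behavior to shape the leaders' incentives. An application should check that the chosen tolerance is acceptable to the followers.

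## Appendix A. Proof of Lemma 1

Start from the unit ball, which contains $\mathcal Y$. If the current center $y$ is outside $\mathcal Y$, make a central cut using a violated constraint. Otherwise call the procedure, obtain $r$, and retain the half-space $\{y':\langle y',r\rangle\ge\langle y,r\rangle\}$. If $r=0$, the conclusion already holds and we stop. Each update multiplies the volume by at most $e^{-1/(2d+2)}$ (Grötschel et al., 1988). Run $R>(2d+2)d\ln(8d/\alpha)$ updates.

Suppose that some $y^*\in\mathcal Y$ has $\langle y^*,r\rangle>2\alpha$ for every returned $r$. Put $\lambda=\alpha/4$. Every point $y'$ of $(1-\lambda)y^*+\lambda\mathcal Y$ lies in $\mathcal Y$ and satisfies
$$\langle y',r\rangle>2\alpha(1-\lambda)-\lambda\ge\alpha .$$
This set therefore survives every cut. Its volume is $\lambda^d/d!\ge(\alpha/(4d))^d$. That exceeds the bound $2^de^{-R/(2d+2)}$ on the final volume, a contradiction.

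Hence $\max_{y\in\mathcal Y}\min_r\langle y,r\rangle\le2\alpha$. By the minimax theorem, some convex combination $\bar r$ of the cuts satisfies $\langle y,\bar r\rangle\le2\alpha$ for all $y\in\mathcal Y$. Taking $y$ to be each unit vector proves the lemma. ∎

## Appendix B. Proof of Lemma 3

### B.1 The walk is well defined

By (1),
$$
\Theta(a,j):=Y_{j-1}(a)^++Y_j(a)^-+\mathrm{in}_j(a)
=Y_j(a)^++Y_{j-1}(a)^-+\mathrm{out}_j(a). \tag{4}
$$
The right side is the normalizing constant in Step 2. If the walk enters $(a,j)$ at the start or by an up move, then $Y_{j-1}(a)^+>0$. If it enters by a down move, then $Y_j(a)^->0$. If it enters by a jump, then $\mathrm{in}_j(a)>0$. So $\Theta$ is positive at every visited state.

There is no down move from scale 1, because $Y_0\ge0$. The second draw in a jump is possible because Lemma 2 gives
$$
\sum_a g_j(a,b)^+=\sum_a g_j(a,b)^-. \tag{5}
$$
The walk returns $a$ only by an up move at scale $J$, which requires $Y_J(a)>0$.

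### B.2 Bound for the abort probability

Consider the walk without the abort rule. Let $X_t$ be its state and $W_t$ its weight after $t$ moves. Define
$$
Z_T(a,j)=c\sum_{t=0}^{T-1}\mathbb E\big[W_t\,\mathbb I\{X_t=(a,j)\}\big].
$$
We prove $Z_T\le\Theta$ by induction on $T$, starting from $Z_0=0$. Split $Z_{T+1}(a,j)$ according to how the walk enters $(a,j)$, and apply the induction hypothesis at the preceding state.

- If $j=1$, the start contributes $c\pi(a)=Y_0(a)^+$. If $j>1$, up moves contribute at most $Y_{j-1}(a)^+$.
- Down moves contribute at most $Y_j(a)^-$.
- Jumps contribute at most
$$
\rho_j\sum_b\sum_{a'}(1-c_j)\,g_j(a',b)^+\,
\frac{g_j(a,b)^-}{\sum_{a''}g_j(a'',b)^-}
=\mathrm{in}_j(a).
$$
Here we use (5) and omit terms with zero denominator.

By (4), these bounds sum to $\Theta(a,j)$, which completes the induction.

Since $\|V_j-V_{j-1}\|_\infty\le1$, Lemma 2 gives $\mathrm{in}_j(a)+\mathrm{out}_j(a)\le2\pi(a)$. Thus $|Y_j(a)|\le(2j+1)\pi(a)$ and $\Theta(a,j)\le(4j+2)\pi(a)$. Summing over all states,
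$$
\sum_{t\ge0}\mathbb E\big[W_t\,\mathbb I\{\text{the walk has not returned by time }t\}\big]\le6J^2/c .
$$
By Markov's inequality, the weight ever exceeds $e^\Lambda$ with probability at most $6J^2e^{-\Lambda}/c$.

### B.3 Bound for the number of evaluations

Restore the abort rule. Each jump at scale at least $j$ adds at least $c_j/2$ to $\ln W$. So there are at most $2\Lambda/c_j$ such jumps, not counting a jump that aborts.

Jumps divide the walk into runs, during each of which $a$ is fixed. The scale is monotone within a run. Indeed, moving from $j$ to $j+1$ requires $Y_j(a)>0$, while moving back requires $Y_j(a)<0$. In particular, the walk terminates.

A run reads $V_j$ only if it visits a scale at least $j$. By monotonicity, it then begins or ends at such a scale. The first run can only rise, so it ends at its highest scale. Therefore every run that reads $V_j$, except possibly the last, is adjacent to a non-aborting jump of scale at least $j$.

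There are at most $4\Lambda/c_j+1\le5\Lambda/c_j$ such runs. Each reads $V_j$ only on $\mathcal N(a)$. This includes its final jump, since drawing $a'$ requires only values at $b\in\mathcal N(a)$. ∎

## Appendix C. Proof of Proposition 1

**Cost and failure probability.** Condition on all answers of Child and on the earlier walks. The functions $V_j$ are then fixed during the current walk, so Lemma 3 applies. Each of the at most $R$ walks aborts with probability at most $p_0/R$. Freezing needs no new calls, because the last run of the walk has read every scale on $\mathcal N(a)$. The number of calls at scale $j$ is therefore at most
$$
\frac{5Rmn\Lambda}{c_j}=50Rmn^2J\Lambda\cdot\frac{2^{-j}}{\epsilon},
$$
which gives the stated $B$.

**Errors of the frozen solutions.** We have $t_1(b)=1\ge t_2(b)$ and $t_J(b)\ge0$. For $2\le j<J$,
$$t_j(b)\ge1-c_j=1-c_{j+1}/2\ge t_{j+1}(b).$$
Hence (2) is a convex combination. For $j<J$, its $j$-th weight is at most $1-t_{j+1}(b)\le c_{j+1}$. By convexity,
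$$
\mathrm{err}(\omega_b)\le2^{-J}+\sum_{j<J}c_{j+1}2^{-j}\le\frac\epsilon2+2cJ\le\epsilon .
$$

**Validity of the cuts.** Let the walk return $a$, and let $V_j$ and $g_j$ be the functions used in that walk. We have $\pi(a)>0$, since otherwise $Y_J(a)=0$. For a newly frozen $b$, summation by parts gives
$$
V^*(b)=\sum_{j=1}^Jt_j(b)\big(V_j(b)-V_{j-1}(b)\big).
$$
For a previously frozen $b$, define $t_j(b)$ by the same rule. The identity still holds, because $t_1(b)=1$ and the differences for $j\ge2$ vanish. By Lemma 2 and linearity,
$$
\pi(a)\langle y,r^{V^*}(a)\rangle=\sum_{j=1}^J\sum_{b\in\mathcal N(a)}t_j(b)g_j(a,b).
$$
For $j\ge2$, the choice of $t_j(b)$ makes the inner sum equal to $\mathrm{out}_j(a)-\mathrm{in}_j(a)$. For $j=1$, the inner sum exceeds that expression by at most $c_1\sum_b|g_1(a,b)|\le4c\pi(a)$. By (1),
$$
\pi(a)\langle y,r^{V^*}(a)\rangle\le5c\pi(a)-Y_J(a)<5c\pi(a).
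$$
Thus every cut is valid for $\alpha=5c$. A cut never changes later, because it depends only on frozen values. Lemma 1 now gives $\mathrm{gain}(\mu;V^*)\le10nc\le\epsilon$. ∎

## Appendix D. Proof of Theorems 1 and 2

We first assume that no call aborts and that all empirical averages have their intended accuracy. Section D.3 bounds the probability that this fails.

### D.1 Two levels

Consider a two-level game with losses $U(a,b)\in[0,1]^M$. Suppose that $\mathrm{Leaf}(a,b,\delta)$ returns a vector in $[0,1]^M$ within $\delta$ of $U(a,b)$, at cost $C\delta^{-\gamma}$.

Define $\mathrm{Follow}(a,\delta)$ by running Lift$(\delta/3)$ for the followers, with Leaf as its child and with the family
$$
\mathcal S_b=[0,1]^M,\qquad \mathrm{val}(v)=v,\qquad \mathrm{err}(v)=\|v-U(a,b)\|_\infty .
$$
Lift produces a distribution $\nu$ and vectors $v_b$. Follow returns $(\nu,v)$, where $v=\mathbb E_{b\sim\nu}v_b$. By Proposition 1,
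$$
\mathrm{gain}(\nu;U(a,\cdot))\le\frac\delta3+\frac{2\delta}3=\delta,\qquad
\|v-\mathbb E_\nu U(a,\cdot)\|_\infty\le\frac\delta3 .
$$

Define $\mathrm{Pair}(\epsilon)$ by running Lift$(\epsilon/3)$ for the leaders, with Follow as its child. Here $\mathcal S_a$ consists of all pairs $(\nu,v)$ of a distribution on $\mathcal A$ and a vector in $[0,1]^M$. We take $\mathrm{val}(\nu,v)=v$ and
$$
\mathrm{err}(\nu,v)=\max\big\{\mathrm{gain}(\nu;U(a,\cdot)),\ \|v-\mathbb E_\nu U(a,\cdot)\|_\infty\big\}.
$$
This function is convex, and the calls to Follow are correct for it.

Pair outputs $\mu$ and solutions $(\nu_a,v_a)$ for $a\in\mathcal N(\mu)$. The followers' gains are at most $\epsilon/3$. The leaders' gain is at most $\epsilon/3$ for the vectors $v_a$, and hence at most $\epsilon$ for the true continuation losses. So the output is a certificate of an $\epsilon$-CSE. Pair also reports $\mathbb E_\mu v_a$, which is within $\epsilon/3$ of the certificate's expected loss vector.

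Applying (3) twice, and using upper bounds $B$ and $J$ valid for all calls, the cost of Pair is
$$
\mathcal O\big((BJ)^2C\,\epsilon^{-\max\{\gamma,1\}}\big). \tag{6}
$$
With noisy feedback, Leaf averages fresh samples. By Hoeffding's inequality it fails with probability at most $p_0$, with $\gamma=2$ and $C=\mathcal O(\log(M/p_0))$. This gives the bound of Theorem 1.

### D.2 More levels

Let $H=\lceil D/2\rceil$ and $\epsilon_0=\epsilon/H$. If $D$ is odd, append a level of dummy players whose actions affect no loss. For a nonterminal history $h$ of even length, define $\mathrm{Solve}(h)$ as follows.

- If two levels remain, run Pair$(\epsilon_0)$ with empirical averages.
- Otherwise, let $U(a,b)$ be the vector reported by $\mathrm{Solve}(h,a,b)$. Compute it on first request and store it. Run Pair$(\epsilon_0)$ with Leaf returning $U(a,b)$ exactly. Attach the stored certificates at the leaves of the result.

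In the second case we may regard all recursive outputs as drawn in advance, so that $U$ is a fixed game. Every required leaf has been evaluated, because each $\nu_a$ is a mixture of outputs of Follow.

Suppose that the recursive reports have error at most $e$. Then the gains on the two new levels are at most $\epsilon_0+2e$, and the new report has error at most $e+\epsilon_0/3$. By induction, every gain is at most
$$\epsilon_0+\tfrac23(H-1)\epsilon_0\le\epsilon .$$

In (6), the lowest pair of levels has $\gamma=2$. Every other pair has $\gamma=0$, with $C$ equal to the cost of one recursive call. The total cost is
$$
\big(\mathcal O(BJ)\big)^{2H}\log(M/p_0)\ \epsilon_0^{-H-1}. \tag{7}
$$

### D.3 Failure probability

Let an aborted subroutine return an arbitrary solution. The cost bounds then hold on every execution. The number of Lift invocations and empirical averages also satisfies a bound of the form (7). Each of them aborts or is inaccurate with conditional probability at most $p_0$.

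The bound (7) depends on $p_0$ only through $\mathcal O(D)$ powers of $\log(1/p_0)$. Take $p_0=(\epsilon p/(mnD))^{C'D}$ for a sufficiently large absolute constant $C'$. A union bound makes the total failure probability at most $p$. Substituting this $p_0$ in (6) and (7) proves both theorems. ∎

## Appendix E. Proof of Theorem 3

Let $K=\lceil D/2\rceil-1$. We construct games with $2K+1$ levels, and append a dummy level if $D$ is even. Set
$$
\tau=10(3L^2)^K,\qquad
u=\Big\lfloor\log_2\frac1{280\tau L^2\epsilon}\Big\rfloor,\qquad
N=2^u,\qquad \kappa=\frac1{2\tau u}.
$$
For sufficiently small $\epsilon$, we have $8\le u\le L$ and $N\ge\tau$.

### E.1 Random flows with a hidden sink

A *flow* $f$ assigns a real number to every edge of the hypercube $\{0,1\}^u$. Let $v^i$ be $v$ with coordinate $i$ flipped. The outflow from $v$ in direction $i$ is
$$f(v,i)=(-1)^{v_i}f(\{v,v^i\}).$$
Thus $f(v^i,i)=-f(v,i)$. Write $\operatorname{div}f(v)=\sum_if(v,i)$.

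Let $P_{vw}$ be the path from $v$ to $w$ that corrects coordinates in increasing order. We use the same symbol for the unit flow along this path. For a vertex $x$, put $F_x=N^{-1}\sum_vP_{vx}$. Then
$$
\operatorname{div}F_x(v)=1/N-\mathbb I\{v=x\},\qquad \|F_x\|_\infty\le1,\qquad \|F_x\|_2\le\sqrt u .
$$
Let $G$ be a standard Gaussian vector in the subspace of flows with zero divergence. Let $\Gamma_x$ be the law of $\kappa(F_x+\tau G)$, conditioned on $\|G\|_\infty\le u$. Every flow in its support satisfies
$$
\|f\|_\infty\le1,\qquad \operatorname{div}f(v)=\kappa\big(1/N-\mathbb I\{v=x\}\big). \tag{8}
$$

**Lemma 4.** For any vertices $x,w,x'$, there is a coupling of $f\sim\Gamma_x$ and $f'\sim\Gamma_{x'}$ under which they agree outside $P_{xw}\cup P_{wx'}$ with probability at least $1-(2\sqrt L+2)/\tau$.

*Proof.* The flow $F_x+P_{xw}+P_{wx'}-F_{x'}$ has zero divergence and Euclidean norm at most $4\sqrt u$. By Pinsker's inequality, translating a standard Gaussian by a vector $z$ changes its law by at most $\|z\|_2/2$ in total variation. So the laws of
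$$F_x+\tau G+P_{xw}+P_{wx'}\qquad\text{and}\qquad F_{x'}+\tau G$$
are within $2\sqrt u/\tau$ of each other.

Each coordinate of $G$ has variance at most one. The conditioning therefore changes each law by at most $u2^ue^{-u^2/2}\le1/N\le1/\tau$. A maximal coupling gives $f'=f+\kappa(P_{xw}+P_{wx'})$ with the stated probability. ∎

### E.2 The games

A game of *type $k$* has $2k+1$ levels, a *label* in $\{0,1\}$, and a first-level player called the *reporter*. All actions are bits. We define a distribution over games for each type and label.

**Type 0.** The reporter is the only player. Its loss is Bernoulli with mean $1/2-2\epsilon$ if it announces the label, and with mean $1/2+2\epsilon$ otherwise.

**Type $k+1$.** Draw $x$ uniformly among the vertices whose first coordinate equals the label, and draw $f\sim\Gamma_x$. For each edge $e$, use a fixed rounding rule to choose bits $\beta_{e,1},\dots,\beta_{e,L}$ with
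$$
\Big|\sum_{t=1}^L2^{-t}\beta_{e,t}-\frac{1+f(e)}2\Big|\le2^{-L}\le\epsilon .
$$
For every $(e,t)$, independently draw a type-$k$ game $I_{e,t}$ with label $\beta_{e,t}$. Play proceeds as follows.

- *Level 1* contains the reporter and two teams of $u$ players, numbered 0 and 1. The reporter announces a bit $q$, which makes team $q$ *active*. The joint action $v\in\{0,1\}^u$ of that team is the *active vertex*.
- *Level 2* contains one *guesser* for each $(i,t)\in[u]\times[L]$. Its action is $\hat\beta_{i,t}$.
- *The remaining levels* contain one disjoint group of players for each $(i,t)$. This group plays the game $I_{\{v,v^i\},t}$ and receives that game's losses.

Guesser $(i,t)$ has loss 0 if its action equals the announcement of the reporter of group $(i,t)$, and loss 1 otherwise. Put
$$
\hat f_i=(-1)^{v_i}\Big(2\sum_{t=1}^L2^{-t}\hat\beta_{i,t}-1\Big)\in[-1,1].
$$
Player $i$ of the active team has loss $(1+\hat f_i)/2$. Players of the inactive team have loss $1/2$. The first-level reporter has loss
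$$
\frac12+\frac{\mathbb I\{v_1\ne q\}}{4u}\Big(\frac\kappa N-\sum_i\hat f_i\Big).
$$
All losses lie in $[0,1]$. A type-$K$ game has at most $L^{2K}$ players on each level, and dummy players make the levels equal in size.

### E.3 Every equilibrium reveals the label

**Lemma 5.** Suppose that, after some history of a possibly larger game, a group of players has the moves and losses of a type-$k$ game, whatever the other players do. In every $\epsilon$-CSE, the group's reporter announces the label at that history with probability at least $3/4$.

*Proof.* For $k=0$, deviating to the label gains $4\epsilon$ times the probability of a wrong announcement. That probability is therefore at most $1/4$.

Now consider type $k+1$, and fix any first-level actions. The induction hypothesis applies after every choice of second-level actions. So a correct guess has continuation loss at most $1/4$, and a wrong guess has continuation loss at least $3/4$. Each guesser can deviate to its correct digit, and hence is wrong with probability at most $2\epsilon$. It follows that
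$$|\mathbb E\hat f_i-f(v,i)|\le2(2\epsilon+\epsilon)=6\epsilon .$$

This holds after all first-level actions, including deviations. By (8), the first-level continuation losses are within $3\epsilon$ of the following ideal losses:
$$
\frac{1+f(v,i)}2\ \text{ for active player }i,\qquad
\frac12+\frac\kappa{4u}\mathbb I\{v=x,\ q\ne x_1\}\ \text{ for the reporter}.
$$
Inactive players have loss $1/2$. Every deviation therefore gains at most $7\epsilon$ under the ideal losses.

The reporter's deviation to the constant action $x_1$ gives
$$
\kappa\,\mathbb P(v=x,\ q\ne x_1)\le28u\epsilon .
$$
Player $i$ of team $1-x_1$ gains $\mathbb E[\mathbb I\{q\ne x_1\}f(v,i)]$ by always flipping its action. Summing over $i$ and using (8),
$$
\frac\kappa N\,\mathbb P(q\ne x_1)-\kappa\,\mathbb P(v=x,\ q\ne x_1)\le7u\epsilon .
$$
Adding the two inequalities yields
$$\mathbb P(q\ne x_1)\le\frac{35uN\epsilon}{\kappa}=70\tau u^2N\epsilon\le\frac14 .\qquad∎$$

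### E.4 Few rounds do not reveal the label

Define
$$
Q_0=\frac1{32\tau^2\epsilon^2},\qquad Q_{k+1}=\frac{N}{\tau u}Q_k,\qquad \eta_k=\frac{(3L^2)^k}{\tau}.
$$

**Lemma 6.** Suppose that a learner plays at most $Q_k$ rounds of a random type-$k$ game. The laws of its transcript under the two labels are within $\eta_k$ in total variation.

*Proof.* We include the learner's random choices in its transcript. By conditioning on them, it suffices to treat deterministic learners.

For $k=0$, each round contributes Kullback–Leibler divergence
$$4\epsilon\ln\frac{1+4\epsilon}{1-4\epsilon}\le64\epsilon^2 .$$
The chain rule and Pinsker's inequality bound the distance by $\sqrt{32\epsilon^2Q_0}=1/\tau$.

Now consider type $k+1$. The losses on its first two levels are known functions of the actions. So a round with active vertex $v$ only provides one round of each game $I_{e,t}$ for which $e$ is incident to $v$. Say that the round *touches* these $u$ edges. Call an edge *heavy* if it is touched more than $Q_k$ times. Every execution has at most $uQ_{k+1}/Q_k=N/\tau$ heavy edges.

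*Coupling the flows.* Draw $x$, $w$ and $x'$ independently and uniformly, subject to $x_1=0$ and $x'_1=1$. Given these vertices, couple $f$ and $f'$ by Lemma 4. The first execution uses $f$ and has label 0. The second uses $f'$ and has label 1.

*Coupling the executions.* Condition on $(x,w,x',f,f')$, and suppose that the flows agree outside $S=P_{xw}\cup P_{wx'}$. Stop each execution just before a round that would make an edge of $S$ heavy.

At most $2uL$ of the games $I_{e,t}$ have different labels in the two executions. Each of these is played at most $Q_k$ times before the stop. Change their labels one at a time. The induction hypothesis applies to each change, since a learner can simulate all the other games. The stopped transcripts are thus within $2uL\eta_k$ in total variation.

Couple the stopped transcripts maximally, and extend each to a full transcript with its correct conditional law. If the flows do not agree outside $S$, use any coupling of the executions.

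*Bounding the probability of a stop.* Given $(x,w,x',f,f')$, the law of the first full transcript depends only on $f$. Also, $f$ is independent of $(w,x')$. The first transcript is therefore independent of $P_{wx'}$. In the same way, the second transcript is independent of $P_{xw}$.

A path with independent uniform endpoints uses direction $i$ with probability $1/2$. When it does, it uses a uniform edge among the $N/2$ edges in that direction. Conditioning on one bit of an endpoint at most doubles any probability. So each of our two paths contains any fixed edge with probability at most $2/N$.

It follows that the first execution has a heavy edge on $P_{wx'}$ with probability at most $2/\tau$. The same bound holds for the second execution and $P_{xw}$.

If the stopped transcripts agree and a stop occurs, then some edge of $S$ becomes heavy in both executions. One of these two events must then occur. Hence the full transcripts differ with probability at most
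$$
\frac{2\sqrt L+2}\tau+2uL\eta_k+\frac4\tau\ \le\ 3L^2\eta_k=\eta_{k+1}.\qquad∎
$$

### E.5 Completing the proof

By Lemma 5, the first-level distribution of any $\epsilon$-CSE of a type-$K$ game determines the label. A learner that succeeds with probability $2/3$ thus has transcript laws at distance at least $1/3$ under the two labels. Since $\eta_K=1/10$, Lemma 6 shows that in the worst case it needs more than
$$
Q_K=\frac1{32\tau^2\epsilon^2}\Big(\frac N{\tau u}\Big)^K
\ \ge\ \frac{\epsilon^{-K-2}}{32\tau^2(560\tau^2L^3)^K}
$$
rounds. The denominator is $L^{\mathcal O(D^2)}$, and $K+2=\lceil D/2\rceil+1$. ∎

## Appendix F. Proof of Corollary 2

**Upper bound.** Run Lift$(\epsilon/3)$ with $\mathcal S_a=[0,1]^M$, $\mathrm{val}(v)=v$ and $\mathrm{err}(v)=\|v-l(a,\mathrm{Br}(a))\|_\infty$.

To implement $\mathrm{Child}(a,\delta)$, test each follower's actions against one fixed joint action of the other followers. This identifies $\mathrm{Br}(a)$ in $\mathcal O(mn\Delta^{-2}\log(mn/p_0))$ rounds. Then average $\mathcal O(\delta^{-2}\log(M/p_0))$ plays of $(a,\mathrm{Br}(a))$.

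Apply (3) to these two costs separately, with $\gamma=0$ and $\gamma=2$, and choose $p_0$ as in Section D.3. This gives the stated number of rounds. The true gain is at most $\epsilon/3+2\epsilon/3=\epsilon$.

**Lower bound.** Type-0 games give the term $\epsilon^{-2}$. For the other term, modify the construction with $K=1$. Give the type-0 reporters mean losses $(1\mp\Delta)/2$, delete the guessers, and use those reporters' announcements as the bits $\hat\beta_{i,t}$. The result has two levels and satisfies the dominance assumption.

Under exact responses all digits are correct, so the first-level argument of Lemma 5 applies. The proof of Lemma 6 is unchanged, except that now $Q_0=1/(2\tau^2\Delta^2)$. The learner therefore needs more than
$$
\frac{NQ_0}{\tau u}\ \ge\ \frac1{\epsilon\Delta^2L^{\mathcal O(1)}}
$$
rounds in the worst case. ∎
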